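\documentclass[11pt,onecolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,bm}
\usepackage{algorithm,algorithmic}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\vl}{\bm{\lambda}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Work Capacity under Self-Selection: The Exact Worst-Case Price of Free Choice in Freelance Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Customers of a freelance platform want to choose their own teams. We determine how much work capacity this can cost when each job must be staffed in all its skills at once and the platform decides only the order in which customers hire. Fix the family of sets of freelancer categories that jobs accept, and take the worst case over skills, statistics, and customer choices. If teams may mix categories, the best order retains exactly a fraction $1/\chi$ of capacity, where $\chi$ is the fractional chromatic number of the crossing graph of the family. This fraction is one precisely for laminar families, and it can be exponentially small in the number of categories. If teams may not mix categories, the fraction is exactly $1/\Delta$, where $\Delta$ is the size of the largest set.

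For mixed teams in thick markets with constant supply and batch Poisson arrivals, we also find the exact worst-case fractions of two standard orders. First-come-first-served retains $1/k$ for a laminar family of depth $k$, and zero for any other family. Random order retains zero as soon as two distinct sets intersect, so it can be unstable at arbitrarily small load with only two reputation levels. In these markets a calendar rule that ignores skills and supply approaches $1/\chi$. Finally, if mixed teams are formed one skill at a time, the loss can be reduced to an additive term that does not grow with the volume of the market.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Skilled work is increasingly bought on platforms where a customer assembles a team from a pool of freelancers. Such a platform has two aims. It wants to complete as many jobs as its freelancers can support, and it wants to leave the choice of freelancers to its customers. Chatterjee, Varshney, and Vishwanath \cite{CVV} formalized the first aim as the \emph{work capacity} of the market, and asked how it can be reached while respecting the second.

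In their model, freelancers belong to categories defined by reputation and hourly rate, and each job accepts a set of categories. For a large, balanced market with one category they propose GreedyJob, in which customers hire in random order. With several categories they observe that uncontrolled choice can waste capacity. Their decentralized scheme for this case, which is for teams drawn from a single category, therefore sends each job to a category selected by the platform. The sequel \cite{CBVV} similarly assigns multi-skilled freelancers to skills before customers see them. These schemes let a customer choose only among freelancers who are interchangeable as far as capacity is concerned. The cost of a free choice among categories was left open.

A small example shows that there is a cost. Every job needs one hour of design and one hour of programming. In each period, category $1$ offers $n$ hours of design, category $3$ offers $n$ hours of programming, and category $2$ offers $n$ hours of each. Half of the jobs accept categories $\{1,2\}$ and half accept $\{2,3\}$. A planner can staff $2n$ jobs per period. But if customers prefer category $2$, the first $n$ of them use it up, and no further team can be formed. No order of hiring avoids this.

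Prior work addresses related questions. Eden, Feige, and Feldman \cite{EFF}, following \cite{CEFF}, study orders for a single round in which each buyer takes one acceptable item of her choice. They show that a fixed order can guarantee more than $0.51$ of a perfect matching, and note that an adaptive order can guarantee all of it. Caragiannis and Rathi \cite{CR} optimize the order of a serial dictatorship for welfare, also in a single round. Gaitonde and Tardos \cite{GT} bound the capacity lost when strategic queues compete for single servers, and Liu, van de Ven, and Zhang \cite{LVZ} manage customer choice by restricting menus. In queueing theory, first-come-first-served (FCFS) is maximally stable when each job needs one server from a compatible set \cite{AW}. Max-min fairness, the fluid analogue of GreedyJob, is maximally stable when each job needs a fixed set of resources \cite{VLK,Bramson10}. A freelance job needs several resources and also has a choice for each. We will see that neither guarantee survives this combination.

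In this paper we determine the worst-case price of self-selection for every family $\E$ of acceptable sets. Sec.~\ref{sec:capacity} treats the best possible order. Suppose that a fraction $\phi$ of customers choose for themselves and the rest let the platform choose. The fraction of capacity that can be guaranteed is exactly $\min\{1,1/(\phi\kappa)\}$, where $\kappa$ is a fractional chromatic number of $\E$ if teams may mix categories, and the size of the largest set in $\E$ if they may not. Sec.~\ref{sec:decentral} treats orders that need no central optimization, for mixed teams in thick markets with constant supply. It gives a nearly optimal rule and the exact worst-case performance of FCFS and GreedyJob. Sec.~\ref{sec:tasks} shows that, for mixed teams, the multiplicative loss disappears when hiring proceeds one skill at a time.

\section{System Model}
\label{sec:model}

We use the model of \cite{CVV}, with whole hours. There are $L$ categories, $S$ skills, and $N$ job types. A job of type $j$ needs $r_{j,s}\in\Z_+$ hours of skill $s$, where $r_j\ne0$. If $r_{j,s}>0$, this part of the job is a \emph{task}. The job accepts freelancers from a nonempty \emph{eligibility set} $E_j\subseteq[L]$.

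At epoch $t\in\{1,2,\dots\}$, the freelancers of category $l$ offer a total of $H_{l,s}(t)\in\Z_+$ hours of skill $s$. Unused hours expire. Between epochs $t-1$ and $t$, $A_j(t)$ jobs of type $j$ arrive. The sequences $\mathbf A(t)$ and $\mathbf H(t)$ are i.i.d., independent of each other, and have finite second moments. Let $\vl=\EX[\mathbf A(t)]$.

Jobs are non-decomposable: all tasks of a job must be staffed in the same epoch. A \emph{team} for a job of type $j$ consists of $r_{j,s}$ hours of each skill $s$ from categories in $E_j$. In a \emph{flexible} market, a team, and even a single task, may draw on several categories. In an \emph{inflexible} market, a team must come from one category. A collection of jobs, or its vector of counts by type, is \emph{feasible} if its members can be given disjoint teams. Such an assignment is a \emph{plan}.

Let $Q_j(t)$ be the number of type $j$ jobs waiting at the start of epoch $t$, and let $D_j(t)$ be the number staffed in that epoch. The market starts empty, and
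\[
Q_j(t+1)=Q_j(t)-D_j(t)+A_j(t+1).
\]
It is \emph{stable} if $\limsup_{T}\frac1T\sum_{t\le T}\EX\|\mathbf Q(t)\|_1<\infty$. The \emph{capacity region} $\C$ is the closure of the set of means $\EX[\mathbf a]$, where $\mathbf a$ is a feasible vector chosen by a randomized function of $\mathbf H(t)$. A central planner can stabilize every rate in the interior $\mathring\C$ and no rate outside $\C$ \cite{CVV}.

We now add freedom of choice. In each epoch the platform \emph{invites} waiting jobs one at a time. An invited job hires a team from the remaining hours if one exists. Otherwise it is \emph{refused} and keeps waiting. A \emph{self-selecting} job picks its own team, and a \emph{delegated} job takes the team that the platform picks. Each job is self-selecting with probability $\phi\in(0,1]$, independently of everything else, and declares this on arrival. The main case is $\phi=1$.

The picks of self-selecting jobs follow a \emph{choice rule}, which may be random and may depend on the past. The platform's \emph{policy} may also depend on the past, including earlier picks in the same epoch, and it may leave jobs uninvited.

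\begin{definition}
Let $\E$ be a nonempty family of nonempty subsets of $[L]$. A \emph{market on $\E$} is one with $E_j\in\E$ for all $j$. The \emph{optimal efficiency} $\eta_\phi(\E)$ is the supremum of those $\eta\in(0,1]$ for which every market on $\E$ with $\vl/\eta\in\mathring\C$ has a policy that is stable under every choice rule. It is defined separately for flexible and inflexible markets.
\end{definition}

This is a worst case over all markets on $\E$. A particular market may lose less.

\section{Capacity under Self-Selection and Centralized Sequencing}
\label{sec:capacity}

In this section we state the fundamental limit and give a policy that attains it.

\subsection{The Limit}

Two sets \emph{cross} if they intersect and neither contains the other. A family with no crossing pair is \emph{laminar}. Define
\begin{equation}
\label{eq:chi}
\chi(\E)=\min\Big\{\sum_{\La}x_\La:\ x\ge0,\ \sum_{\La\ni E}x_\La\ge1\text{ for all }E\in\E\Big\},
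\end{equation}
where $\La$ ranges over the laminar subfamilies of $\E$. This is the fractional chromatic number of the graph on $\E$ that joins crossing sets. Let $\Delta(\E)=\max_{E\in\E}|E|$.

The program \eqref{eq:chi} has a rational optimum, and subfamilies of laminar families are laminar. So we can fix laminar families $\La_1,\dots,\La_P$ such that every $E\in\E$ lies in exactly $q$ of them, where $P/q=\chi(\E)$.

\begin{theorem}
\label{thm:main}
For every $\E$ and every $\phi\in(0,1]$,
\[
\eta_\phi(\E)=\min\Big\{1,\frac1{\phi\kappa}\Big\},\qquad
\kappa=\begin{cases}\chi(\E)&\text{for flexible markets,}\\ \Delta(\E)&\text{for inflexible markets.}\end{cases}
\]
The bound is attained by Alg.~\ref{alg:MWS}, which knows neither the statistics nor the choice rule. The converse holds even with constant supply, Poisson arrivals, and fixed preferences known to the platform. For flexible markets it holds even when every task takes one hour.
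\end{theorem}
\begin{IEEEproof}
See Appendices~\ref{app:ach} and \ref{app:conv}.
\end{IEEEproof}

Thus a fraction $1/\kappa$ of customers can always choose freely at no cost. Beyond that point, the product of this fraction and the guaranteed throughput is constant.

\begin{corollary}
\label{cor:examples}
Consider flexible markets with $\phi=1$.
\begin{enumerate}
\item[(a)] $\eta_1(\E)=1$ if and only if $\E$ is laminar. This includes markets in which each job specifies only a minimum reputation level.
\item[(b)] If $\E$ consists of all intervals of $[L]$ and $L\ge3$, then $\eta_1(\E)=2/(L+1)$.
\item[(c)] If $\E$ consists of all nonempty subsets of $[L]$, then $\binom{L}{\lfloor L/2\rfloor+1}\le1/\eta_1(\E)\le\binom{L}{\lfloor L/2\rfloor}$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:cor}.
\end{IEEEproof}

Case (b) arises when hourly rates increase with reputation and each job has both a minimum reputation and a maximum rate. Adding a budget to a quality requirement therefore changes the worst-case loss from nothing to a factor linear in $L$. In case (c) the factor is of order $2^L/\sqrt L$, whereas for inflexible markets it is $L$.

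\subsection{Centralized Sequencing}

The platform cannot enforce a plan on self-selecting jobs. For certain plans, however, it can ensure that every planned job finds some team.

\begin{definition}
A plan in a flexible market is \emph{safe} if the eligibility sets of its self-selecting jobs form a laminar family. Its \emph{safe order} lists these jobs by nondecreasing $|E_j|$.

A plan in an inflexible market is \emph{safe} if, for some ordering of the categories, each self-selecting job is planned in the last category of its eligibility set. Its \emph{safe order} lists these jobs by planned category, following that ordering.
\end{definition}

\begin{lemma}
\label{lem:safe}
Give the delegated jobs of a safe plan their planned teams, and then invite its self-selecting jobs in safe order. Under every choice rule, all of these jobs are staffed.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:ach}.
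\end{IEEEproof}

In the flexible case this is the classical least-flexible-job-first rule for nested sets \cite{Pinedo}. Alg.~\ref{alg:MWS} applies MaxWeight \cite{TE} to safe plans. Here a \emph{class} $c$ is a job type together with the label self-selecting or delegated, and $Q_c$ is its backlog.

\begin{algorithm}[h]
\caption{MaxWeight Sequencing}
\label{alg:MWS}
\begin{algorithmic}
\STATE Find a safe plan for $\mathbf H(t)$ whose class counts $a_c$ maximize $\sum_cQ_c(t)a_c$
\STATE Keep $\min\{a_c,Q_c(t)\}$ of the planned jobs of each class $c$
\STATE Staff the delegated ones as planned, then invite the self-selecting ones in safe order
\STATE Invite all other waiting jobs in any order
\end{algorithmic}
\end{algorithm}

For $\phi=1$, this policy differs from GreedyJob only in the order of the invitations, which it fixes at the start of the epoch. By Thm.~\ref{thm:main}, adapting within an epoch, withholding invitations, and learning preferences do not improve the worst case. Like the centralized scheme of \cite{CVV}, the policy solves an integer program in each epoch.

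\section{Thick Markets and Decentralized Sequencing}
\label{sec:decentral}

We now consider orders that need no optimization. Throughout this section, markets are flexible and $\phi=1$. To exclude losses due to fluctuating supply or indivisibility, we let the market grow.

\begin{definition}
A \emph{thick market} at scale $n$ has constant supply $n\mathbf H$, for a fixed integer matrix $\mathbf H$. Jobs arrive at the points of a Poisson process of rate proportional to $n$. Each point brings an i.i.d.\ list of jobs of bounded length, and the resulting arrival rate is $n\vl$, with all $\lambda_j>0$. The \emph{load} is the least $\rho$ such that
\begin{equation}
\label{eq:hall}
\sum_{j:E_j\subseteq B}\lambda_jr_{j,s}\le\rho\sum_{l\in B}H_{l,s}\qquad\text{for all }B\subseteq[L],\ s\in[S].
\end{equation}
The \emph{efficiency} of a rule on $\E$ is the supremum of those $\eta\in[0,1]$ for which every thick market on $\E$ with load below $\eta$ is stable, for all large $n$, under every choice rule.
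\end{definition}

By Hall's theorem, an integer vector $\mathbf a$ is feasible exactly when $\mathbf a/n$ satisfies \eqref{eq:hall} with $\rho=1$. So load one is the limit for a central planner. It is the boundary of the outer region of \cite{CVV}.

\subsection{A Calendar Rule}

In Alg.~\ref{alg:cal}, each customer computes her turn from her arrival time and her eligibility set. The platform announces only the current frame and day. No information on skills, supply, or arrival rates is used.

\begin{algorithm}[h]
\caption{Calendar Sequencing, with parameter $\alpha>0$}
\label{alg:cal}
\begin{algorithmic}
\STATE Cut time into frames of length $(1+\alpha)P$, and each frame into $q$ equal slots
\STATE A job with set $E$ that arrives in slot $i$ has as its \emph{day} the $i$th index $d$ with $E\in\La_d$
\FOR{each frame in turn, once it has ended}
\WHILE{some job of the frame is waiting}
\FOR{$d=1,\dots,P$, one epoch each}
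\STATE Invite the frame's jobs of day $d$ by nondecreasing $|E_j|$, then all other jobs
\ENDFOR
\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:cal}
Calendar Sequencing has efficiency at least $1/((1+\alpha)\chi(\E))$. No rule has efficiency above $1/\chi(\E)$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:cal}.
\end{IEEEproof}

\subsection{First-Come-First-Served and Random Order}

FCFS invites all waiting jobs in order of arrival. GreedyJob \cite{CVV} invites them in a uniformly random order, drawn afresh in each epoch. Under both rules, a refused job does not hold up those behind it. The \emph{depth} of a laminar family is the number of sets in its longest chain.

\begin{theorem}
\label{thm:fcfs}
The efficiency of FCFS is $1/k$ if $\E$ is laminar of depth $k$, and $0$ if $\E$ is not laminar.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:fcfs}. The converse uses arrivals in batches containing one job of each type.
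\end{IEEEproof}

\begin{theorem}
\label{thm:lottery}
The efficiency of GreedyJob is $1$ if the sets in $\E$ are pairwise disjoint, and $0$ otherwise. In the second case, for every $\rho>0$ there is a thick market on $\E$ with load below $\rho$, independent Poisson arrivals, and one fixed ranking of categories shared by all customers, in which $\|\mathbf Q(t)\|_1\to\infty$ almost surely for every large $n$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lottery}.
\end{IEEEproof}

The disjoint case is essentially the stability of max-min fairness \cite{VLK,Bramson10}, and we include it for completeness. The second case already applies to $\E=\{\{1\},\{1,2\}\}$, where Alg.~\ref{alg:MWS} loses nothing.

The mechanism is as follows. Demanding jobs accept only category $1$. Tolerant jobs accept both categories but prefer category $1$. A backlog of demanding jobs wins most of the early turns and exhausts a skill, so tolerant jobs that need this skill accumulate. They in turn win enough early turns to exhaust category $1$ in other skills, which blocks other demanding jobs. We arrange for this effect to travel around a ring and grow. Growing oscillations also drive the classical examples of Rybko and Stolyar \cite{RS} and Bramson \cite{Bramson94}, the latter at arbitrarily small load. Those examples route jobs through several stations, while here each job is served once. Our construction uses many skills and very unequal tasks, and an initially empty market may take a long time to enter the oscillation.

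\section{Beyond Job-by-Job Hiring}
\label{sec:tasks}

We return to general flexible markets with $\phi=1$. The loss in Thm.~\ref{thm:main} arises because a customer hires for all her skills in one turn. Consider two finer protocols. In both, the platform first admits some waiting jobs and then treats each skill separately. A job is staffed if all its hours are covered by the end of the epoch.
\begin{itemize}
\item \emph{Customers choose.} The platform invites tasks one at a time. An invited task takes the hours it needs, choosing freely among all remaining eligible hours.
\item \emph{Freelancers choose.} The platform invites freelancers one at a time. An invited freelancer fills as many of her hours in that skill as she can, choosing freely among the uncovered hours of admitted jobs that accept her category.
\end{itemize}
Let $\bar r=\max_{j,s}r_{j,s}$, and let $\bar d$ be the largest number of tasks in a job. Suppose that no freelancer offers more than $\bar h$ hours of any one skill.

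\begin{theorem}
\label{thm:tasks}
Let $b=(|\E|+1)\bar r$ if customers choose, and $b=\bar dL(L+2)\bar h$ if freelancers choose. For each protocol there is a statistics-agnostic policy that stabilizes every flexible market on $\E$ with $\vl+b\one\in\mathring\C$, whatever choices are made.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:tasks}.
\end{IEEEproof}

Under the crowd-scaling of \cite{CVV}, with bounded task sizes and freelancer hours, $b$ stays bounded while every $\lambda_j$ grows. The relative loss then vanishes. For one-hour tasks, the case in which customers choose also follows from the adaptive order noted in \cite{EFF}. Our rule handles tasks of any size by giving the next turn to whoever has lost the most planned hours. It draws on the ``you request my house, I get your turn'' mechanism \cite{AS} and on the rule of emptying the fullest pile in \cite{DS}.

\section{Conclusion}

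When customers hire whole teams and the platform controls only their order, the worst-case price of self-selection is $\chi(\E)$ for flexible jobs and $\Delta(\E)$ for inflexible jobs. In thick flexible markets, a public calendar comes arbitrarily close to this limit, while FCFS and random order can fall far below it. A platform with flexible jobs can keep both free choice and nearly all of its capacity in two ways. It can restrict eligibility sets to a hierarchy and sequence jobs as above, or it can have teams formed one skill at a time. We have not characterized the self-selection capacity of an individual market.

\begin{thebibliography}{99}
\bibitem{CVV} A.~Chatterjee, L.~R. Varshney, and S.~Vishwanath, ``Work capacity of freelance markets: Fundamental limits and decentralized schemes,'' arXiv:1508.00023, 2015.
\bibitem{CBVV} A.~Chatterjee, M.~Borokhovich, L.~R. Varshney, and S.~Vishwanath, ``Efficient and flexible crowdsourcing of specialized tasks with precedence constraints,'' arXiv:1601.04094, 2016.
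\bibitem{EFF} A.~Eden, U.~Feige, and M.~Feldman, ``Max-min greedy matching,'' arXiv:1803.05501, 2018.
\bibitem{CEFF} V.~Cohen-Addad, A.~Eden, M.~Feldman, and A.~Fiat, ``The invisible hand of dynamic market pricing,'' in \emph{Proc. ACM Conf. Economics and Computation}, 2016.
\bibitem{CR} I.~Caragiannis and N.~Rathi, ``Optimizing over serial dictatorships,'' arXiv:2202.08097, 2022.
\bibitem{GT} J.~Gaitonde and \'E.~Tardos, ``Virtues of patience in strategic queuing systems,'' arXiv:2011.10205, 2020.
\bibitem{LVZ} N.~Liu, P.~M. van de Ven, and B.~Zhang, ``Managing appointment booking under customer choices,'' arXiv:1609.05064, 2016.
\bibitem{AW} I.~Adan and G.~Weiss, ``A skill based parallel service system under FCFS-ALIS: Steady state, overloads, and abandonments,'' \emph{Stoch. Syst.}, vol.~4, 2014.
\bibitem{VLK} G.~de Veciana, T.-J. Lee, and T.~Konstantopoulos, ``Stability and performance analysis of networks supporting elastic services,'' \emph{IEEE/ACM Trans. Netw.}, vol.~9, 2001.
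\bibitem{Bramson10} M.~Bramson, ``Network stability under max-min fair bandwidth sharing,'' \emph{Ann. Appl. Probab.}, vol.~20, 2010.
\bibitem{Pinedo} M.~L. Pinedo, \emph{Scheduling: Theory, Algorithms, and Systems}, 4th ed. Springer, 2012.
\bibitem{TE} L.~Tassiulas and A.~Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Trans. Autom. Control}, vol.~37, 1992.
\bibitem{RS} A.~N. Rybko and A.~L. Stolyar, ``Ergodicity of stochastic processes describing the operation of open queueing networks,'' \emph{Probl. Inf. Transm.}, vol.~28, 1992.
\bibitem{Bramson94} M.~Bramson, ``Instability of FIFO queueing networks with quick service times,'' \emph{Ann. Appl. Probab.}, vol.~4, 1994.
\bibitem{AS} A.~Abdulkadiro\u{g}lu and T.~S\"onmez, ``House allocation with existing tenants,'' \emph{J. Econ. Theory}, vol.~88, 1999.
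\bibitem{DS} P.~Dietz and D.~Sleator, ``Two algorithms for maintaining order in a list,'' in \emph{Proc. ACM Symp. Theory of Computing}, 1987.
\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{lem:safe} and Achievability in Theorem~\ref{thm:main}}
\label{app:ach}

\emph{Proof of Lemma~\ref{lem:safe}.} After the delegated jobs are staffed, the self-selecting jobs are feasible for the remaining hours.

In the flexible case, consider the turn of a job with set $E$. The set of each earlier self-selecting job is contained in $E$ or disjoint from it. By feasibility, in every skill the categories of $E$ have enough hours for all planned jobs whose sets are contained in $E$. No other job has used these hours, so a team exists.

In the inflexible case, consider the turn of a job planned in category $l$. A self-selecting job planned in an earlier category does not accept $l$. So the hours of $l$ have been used only by jobs planned in $l$, and enough remain. \hfill$\square$

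\emph{A randomized safe plan.} Let $\gamma=\max\{1,\phi\kappa\}$, and suppose that $\gamma\vl\in\mathring\C$. For some $\epsilon>0$, there is a randomized plan, depending only on $\mathbf H(t)$, with at least $\gamma\lambda_j+\epsilon$ jobs of each type $j$ on average.

In the flexible case, draw one of $\La_1,\dots,\La_P$ uniformly and mark the planned jobs whose sets belong to it. In the inflexible case, order the categories uniformly at random and mark the jobs planned in the last category of their set. Each planned job is marked with probability at least $1/\kappa\ge\phi/\gamma$. Erase marks at random so that this probability is exactly $\phi/\gamma$.

Treating marked jobs as self-selecting and the others as delegated gives a safe plan. Its mean counts for type $j$ are at least $\phi\lambda_j+\phi\epsilon/\gamma$ self-selecting jobs and
\[
(1-\phi/\gamma)(\gamma\lambda_j+\epsilon)\ge(1-\phi)(\lambda_j+\epsilon)
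\]
delegated jobs. If $\phi=1$, we drop the delegated classes. The mean count of each class $c$ then exceeds its arrival rate $\lambda_c$ by at least some $\epsilon'>0$.

\emph{Drift.} The maximizer $\mathbf a$ in Alg.~\ref{alg:MWS} does at least as well as this randomized plan. So, conditionally on the past and on $\mathbf Q(t)$,
\[
\EX\Big[\sum_cQ_ca_c\Big]\ge\sum_cQ_c(\lambda_c+\epsilon').
\]
Deleting jobs from a safe plan leaves it safe, so Lemma~\ref{lem:safe} gives $Q_c(t+1)\le(Q_c(t)-a_c)^++A_c(t+1)$. Hence
\[
Q_c(t+1)^2-Q_c(t)^2\le a_c^2+A_c(t+1)^2+2Q_c(t)\big(A_c(t+1)-a_c\big).
\]
Since $\sum_ca_c\le\|\mathbf H(t)\|_1$, there is a constant $B_0$ such that, with norms taken over classes,
\begin{equation}
\label{eq:drift}
\EX\|\mathbf Q(t+1)\|_2^2-\EX\|\mathbf Q(t)\|_2^2\le B_0-2\epsilon'\,\EX\|\mathbf Q(t)\|_1 .
\end{equation}
Summing over $t$ proves stability under every choice rule.

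\section{Proof of the Converse in Theorem~\ref{thm:main}}
\label{app:conv}

Suppose that $1/(\phi\kappa)<\rho<\eta\le1$, and let $M$ be a large integer. We construct markets with constant supply in which $n$ jobs of every type are simultaneously feasible. The types arrive in independent Poisson streams of rate $\rho n$, so $\vl/\eta\in\mathring\C$. We show that no policy is stable.

\emph{Flexible markets.} There is a type $(E,i)$, with eligibility set $E$, for each $E\in\E$ and $i\in[M]$. Each type needs one hour of a private skill, of which one category in $E$ offers $n$ hours.

For every ordered crossing pair $(E,F)$, choose categories $o\in E\cap F$ and $o'\in E\setminus F$, and create skills $(E,F,i)$, $i\in[M]$. Category $o$ offers $n$ hours of each of these skills, category $o'$ offers $Mn$, and the other categories offer none. Every type $(E,\cdot)$ needs one hour of each of the $M$ skills. Type $(F,i)$ needs one hour of skill $(E,F,i)$. A planner can staff $n$ jobs of every type, by serving the $E$-jobs from $o'$ and the $F$-jobs from $o$ in these skills.

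Let self-selecting $E$-jobs prefer $o$ to $o'$ in these skills. Once $n$ of them have hired, $o$ has no hours left in any skill $(E,F,\cdot)$. Since $o'\notin F$, no further $F$-job can be staffed in that epoch.

Let $D_E\le Mn$ be the number of self-selecting $E$-jobs staffed in an epoch. Of two crossing sets, the first to reach $n$ such hires stops the other. So $\{E:D_E\ge n\}$ is laminar. By duality in \eqref{eq:chi}, there are weights $y_E\ge0$ with total $\chi$ and with total at most $1$ on every laminar subfamily. Therefore, in every epoch and under every policy,
\[
\sum_Ey_ED_E\le Mn+\chi n .
\]
The corresponding weighted arrival rate is $\phi\rho\chi Mn$, which is larger when $M$ is large. The expected backlog grows linearly.

\emph{Inflexible markets.} Take $E\in\E$ with $|E|=\Delta$. Index both the types and the skills by $E$, and let every type accept $E$. Type $l$ needs one hour of skill $l$ and $M$ hours of every other skill. Category $l\in E$ offers $n$ hours of skill $l$ and $Mn$ hours of every other skill. Call category $l$ the home of type $l$. A planner can staff $n$ jobs of every type at home.

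Every job staffed in category $l$ uses at least one hour of skill $l$ and at most $M$ hours of each other skill. So a job fits in category $l$ whenever enough of skill $l$ remains there. In an epoch, each category serves at most $n$ jobs, and at most $n/M$ of them are away from home.

Let self-selecting jobs prefer every other category to their home. When the first of them hires at home, every other category $l$ has fewer than $M$ hours of skill $l$ left, and so serves fewer than $M$ further jobs. Hence at most $n+\Delta(n/M+M)$ self-selecting jobs are staffed per epoch. They arrive at rate $\phi\rho\Delta n$, which is larger when $M$ is large and $n\ge M^2$. Again the expected backlog grows linearly.

\section{Proof of Corollary~\ref{cor:examples}}
\label{app:cor}

(a) A laminar family has $\chi=1$, and a crossing pair forces $\chi\ge2$.

(b) Identify $\{a,\dots,b\}$ with the segment joining $a-1$ and $b$ in a convex polygon with vertices $0,\dots,L$. The singletons and $[L]$ become sides and cross nothing. The other intervals become the $(L+1)(L-2)/2$ diagonals, and two intervals cross exactly when their diagonals do. A noncrossing family has at most $L-2$ diagonals, so $\chi\ge(L+1)/2$. For each vertex, take the diagonals at that vertex together with all sides. Giving each of these families weight $1/2$ shows equality.

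(c) Distinct sets of size $\lfloor L/2\rfloor+1$ cross, which gives the lower bound on $\chi$. By the theorems of Sperner and Dilworth, $\binom{L}{\lfloor L/2\rfloor}$ chains cover all subsets, which gives the upper bound.

\section{Proof of Theorem~\ref{thm:cal}}
\label{app:cal}

The flexible markets of Appendix~\ref{app:conv} are thick and have load at most $\rho$. This proves the second statement. For the first we use a lemma, which will also serve for FCFS.

\begin{lemma}
\label{lem:frames}
In a thick market, cut time into frames of length $w$, and let frame $m$ contain $X_m$ jobs. Suppose that a fixed criterion on the arrivals in a frame declares it \emph{light} with probability $1-e^{-\Omega(n)}$. Fix $y<w$, and put $Y_m=y$ if frame $m$ is light and $Y_m=yX_m$ otherwise. Suppose that, once frame $m$ has ended and all earlier frames are cleared, it is cleared within $Y_m$ epochs. Then the market is stable for all large $n$.
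\end{lemma}
\begin{IEEEproof}
The $Y_m$ are i.i.d.\ with exponential moments. By Cauchy--Schwarz, $\EX Y_m\le y+O(n)e^{-\Omega(n)}<w$ for large $n$. Let $T_m$ be the epoch by which the first $m$ frames are cleared. Then $T_m\le\max\{T_{m-1},mw+1\}+Y_m$, so
\[
T_m-mw\le w+1+\max_{i\le m}\sum_{u=i}^m(Y_u-w).
\]
By Chernoff's bound, the right side has an exponential tail, uniformly in $m$. Therefore
\[
\EX\|\mathbf Q(t)\|_1\le\sum_{m\le t/w+1}(\EX X_m^2)^{1/2}\Pr(T_m\ge t)^{1/2}
\]
is bounded in $t$.
\end{IEEEproof}

Take $w=(1+\alpha)P$ and $y=P$. Call a frame light if the jobs of each day are feasible. On any day, each type contributes the arrivals of at most one slot, and a slot has length $(1+\alpha)\chi$. If the load is below $1/((1+\alpha)\chi)$, then \eqref{eq:hall} and Chernoff's bound show that a frame is light with probability $1-e^{-\Omega(n)}$.

By Lemma~\ref{lem:safe}, one pass of $P$ epochs clears a light frame. For large $n$ any single job is feasible, so every pass staffs at least one job of the frame. Lemma~\ref{lem:frames} now applies.

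\section{Proof of Theorem~\ref{thm:fcfs}}
\label{app:fcfs}

\subsection{Achievability}

Let $\E$ be laminar of depth $k$, and let the load be $\rho<1/k$. Choose $w\in(k,1/\rho)$, and call a frame of length $w$ light if its jobs are feasible. This has probability $1-e^{-\Omega(n)}$.

Once the earlier frames are cleared, FCFS invites the remaining jobs of the current frame first. Suppose that the frame is light, and let $E$ be maximal among the sets of these jobs. Each of these sets is contained in $E$ or disjoint from it. As in Lemma~\ref{lem:safe}, every remaining job with set $E$ is then staffed. The depth of the remaining family thus falls in each epoch, and the frame is cleared within $k$ epochs. In any frame the oldest job is staffed in each epoch, when $n$ is large. Lemma~\ref{lem:frames} applies with $y=k$.

\subsection{Converse}

There is nothing to prove for depth one. Otherwise, take sets $E_1,\dots,E_k\in\E$, $k\ge2$, with a common category $o$ and with categories $o_i\in E_{i+1}\setminus E_i$ for $i<k$. A chain of $k$ sets provides these. So does an alternating sequence of two crossing sets, for every $k$. It therefore suffices to construct unstable markets with load arbitrarily close to $1/k$.

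\emph{The market.} Let $R$ be a large integer, and put
\[
\epsilon=1/R,\qquad K_i=k-2(k+1-i)\epsilon,\qquad M_i=2k\,3^{k-i}R,\qquad \nu_i=2kn/M_i=3^{i-k}\epsilon n .
\]
Type $i\in[k]$ accepts $E_i$. Batches arrive at rate $n$, and each contains one job of every type, in the order $k,k-1,\dots,1$. All customers take hours from $o$ first. There are two kinds of skills.
\begin{itemize}
\item Skill $a_i$, $i\le k$. Type $i$ needs $R$ hours, and each higher type needs one. Category $o$ offers $RK_in$ hours.
\item Skill $b_i$, $i<k$. Type $i$ needs one hour, and type $i+1$ needs $M_i$. Category $o$ offers $2kn$ hours, and $o_i$ offers $kM_in$.
\end{itemize}
There is no other supply. Serving type $i+1$ from $o_i$ in skill $b_i$ shows that the load is at most $(R+k)/(RK_1)$. This tends to $1/k$ as $R\to\infty$.

Type $i$ makes at most $K_in<kn$ hires per epoch. So type $i+1$ never lacks $b_i$. Type $i$ can obtain $b_i$ as long as type $i+1$ has made at most $\nu_i/2$ hires in the epoch. It cannot once type $i+1$ has made at least $\nu_i$.

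\emph{The cycle.} Suppose for now that infinitely many batches are waiting. Jobs of one type are staffed in batch order. Let $C_i$ be the number of type $i$ jobs staffed so far, and put $G_i=C_{i+1}-C_i$ for $i<k$. Say that the market is in \emph{stage $i$} if
\[
0\le G_j\le(k-j+1)\epsilon n\quad(j<k,\ j\ne i),\qquad\text{and}\qquad K_in\le G_i\le K_{i+1}n\quad\text{if }i<k .
\]
It starts in stage $k$. We claim that, in an epoch begun in stage $i$, type $i$ makes exactly $K_in$ hires and higher types make none. Moreover, the next stage is $i-1$, or $k$ if $i=1$. We take $R$ large and then $n$ a large multiple of $R$.

Consider the invitations up to the end of batch $C_i+K_in$. They involve no type above $i$. Pretend at first that the skills $a_j$, $j<i$, are unlimited. Then type $i$ makes all of its $K_in\ge\nu_{i-1}$ hires.

Now proceed downward. Suppose that $j<i$ and that type $j+1$ makes at least $\nu_j$ hires. Its $e$th hire immediately precedes the type $j$ job of batch $C_{j+1}+e$. So type $j$ is staffed exactly through batch $C_{j+1}+e_j$, where
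\[
\lfloor\nu_j/2\rfloor\le e_j<\nu_j .
\]
It makes $G_j+e_j\ge\nu_j/3=\nu_{j-1}$ hires, which continues the induction.

Each type $j<i$ thus makes at most $(k+1)\epsilon n$ hires. The use of $a_j$ is then at most $(k+1+k^2)n<RK_jn$, so treating these skills as unlimited changed nothing. At the end of these invitations $a_i$ is exhausted and all lower types are being refused. No further job is staffed in the epoch.

The new gaps are
\[
G_j'=\begin{cases}
G_{j+1}+e_{j+1}-e_j&j<i-1,\\
K_in-e_{i-1}&j=i-1,\\
G_i-K_in&j=i<k,\\
G_j&j>i.
\end{cases}
\]
The $e_j$ increase with $j$ and lie in $[0,\epsilon n]$, and consecutive $K_j$ differ by $2\epsilon$. So these gaps satisfy the conditions of the next stage, which proves the claim.

It follows that the jobs staffed by epoch $t$ all belong to the first $\lceil t/k\rceil K_kn$ batches. Since $K_k<k$, there is a positive probability that at least this many batches arrive by time $t$, for every $t\ge1$. On that event the actual market follows the cycle forever, and its backlog grows linearly.

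\section{Proof of Theorem~\ref{thm:lottery}}
\label{app:lottery}

We generate the random order by giving the jobs independent uniform lottery numbers and inviting them in increasing order.

\subsection{Disjoint Sets}

Let the load be $\rho<1$, and choose $\beta>1$ with $\beta^2\rho<1$. Put $x_j=Q_j/(n\lambda_j)$ and $W=\max_jx_j$. Suppose that $W\ge\beta^2$, and draw lottery numbers from $[0,1]$. Call a job early if its number is at most $\beta^2/W$.

The number of early jobs of type $j$ is binomial with mean at most $\beta^2n\lambda_j$. So, given that a particular job is early, the early jobs are feasible with probability at least $1/\beta$. This holds for all large $n$, uniformly in the state. Since the sets are disjoint, feasible early jobs are all staffed, whatever their order and choices. Each job is therefore staffed with probability at least $\beta/W$, and $x_j$ has drift at most $1-\beta x_j/W$.

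Put $v_j=x_j/W$. For a large fixed $p\ge2$,
\[
\sum_jv_j^{p-1}(1-\beta v_j)\le1-\beta+N\beta^{1-p}<0 .
\]
The function $\|x\|_p^2$ has gradient $2\|x\|_p^{2-p}(x_j^{p-1})_j$, which is Lipschitz. The increments of $x$ have bounded second moments. Hence the drift of $\|x\|_p^2$ is at most $B_1-B_2W$ in every state, for some constants $B_1,B_2>0$. Summing over time gives stability.

\subsection{An Unstable Market}

If two distinct sets in $\E$ intersect, name them $E$ and $F$ so that there are categories $o\in E\cap F$ and $o'\in E\setminus F$. Only these two categories offer hours, and every customer takes hours from $o$ first. Fix an integer $K\ge400$, and put
\[
m=16K^2,\qquad\delta=\frac1{128K^2},\qquad\theta=\frac{\delta}{100K},\qquad M=\frac{60K}{\theta}.
\]
For each $i\in\Z/m\Z$ there is a tolerant type $g_i$ with set $E$ and a demanding type $h_i$ with set $F$. All types arrive in independent Poisson streams of rate $n$. There are three skills for each $i$:
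\begin{center}
\begin{tabular}{c|l|c|c}
Skill&Hours needed&Supply in $o$&Supply in $o'$\\\hline
$a_i$&$2m$ by $h_i$; one by each $g_j$, $j\notin\{i,i+1\}$&$2mKn$&$0$\\
$b_i$&one by $h_i$; $M$ by $g_i$&$2Kn$&$MKn$\\
$c_i$&one by $g_i$&$Kn$&$0$
\end{tabular}
\end{center}
Serving $g_i$ from $o'$ in skill $b_i$ shows that the load is below $2/K$, which can be made arbitrarily small.

Every type makes at most $Kn$ hires per epoch, so $g_i$ never lacks $b_i$. The tolerant types together use less than half of the supply of $a_i$. So a tolerant job can lack $a_i$ only after $h_i$ has made more than $Kn/2$ hires.

Let $nx_i(t)$ and $nz_i(t)$ be the backlogs of $h_i$ and $g_i$. Let $n\bar D(v)$ be the conditional expected number of hires of type $v$ in an epoch. The normalized backlog of $v$ then has drift $1-\bar D(v)\in[-K,1]$.

Call the state at time $t$ \emph{regular} if $t/2\le x_i\le2t$ and $z_i\le2t$ for all $i$. Say that \emph{gate $i$} is \emph{shut} if $z_i\ge\theta t$, and \emph{open} if $z_i\le t/(6M)$. A gate may be neither.

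\begin{lemma}
\label{lem:epoch}
For all large $n$, the following hold in every regular state at every time $t\ge3K$.
\begin{enumerate}
\item[(a)] If $z_i\ge10t/K$, then $\bar D(g_i)\ge1$.
\item[(b)] If gate $i$ is shut, then $\bar D(h_i)\le1/9$.
\item[(c)] If all gates outside $\{i-1,i\}$ are shut and $z_i\ge K$, then $\bar D(g_i)\ge1+K/2$.
\item[(d)] If some gate $j\notin\{i-1,i\}$ is open and $z_i\le t/(7K)$, then $\bar D(g_i)\le1/2$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Draw lottery numbers from $[0,t]$. For a type with backlog $n\xi$, the count of numbers below $u\le3K$ is binomial with mean $n\xi u/t\le6Kn$. With probability $1-o(1)$ as $n\to\infty$, uniformly in the state, these counts are within $o(n)$ of their means for all types and for $u\in\{1/20,K/5,3K\}$. Since hires are bounded by $Kn$, it suffices to argue on this event.

Fewer than $Kn/2$ jobs of any demanding type have numbers below $K/5$. So, up to number $K/5$, a tolerant type is refused only after it has made $Kn$ hires. In case (a), type $g_i$ therefore makes at least $(2-o(1))n$ hires.

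If gate $i$ is shut, at least $(\theta/20-o(1))n=(3K/M-o(1))n$ jobs of type $g_i$ have numbers below $1/20$. They exhaust $b_i$ in category $o$. So $h_i$ makes at most $(1/10+o(1))n$ hires in the whole epoch, which proves (b).

In case (c), this bound applies to every $h_j$ whose skill $a_j$ is needed by $g_i$. So $g_i$ never lacks these skills and makes $Kn$ hires.

In case (d), consider the numbers below $3K$. They include more than $Kn$ jobs of type $h_j$ and fewer than $Kn/M$ of type $g_j$. So some $h_j$ job is refused while $o$ still has hours of $b_j$. At that point fewer than $2m$ hours of $a_j$ remain. Since $g_i$ needs $a_j$, it makes at most $(3/7+o(1))n+2m$ hires.
\end{IEEEproof}

\subsection{Growth of the Backlog}

Fix $n$ as in Lemma~\ref{lem:epoch}. Start the market at a large time $T$, in the state
\[
x_i=T\ \text{ for all }i,\qquad z_0=0,\qquad z_i=\lceil T/(8K)\rceil\ \text{ for }i\ne0 .
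\]

\emph{Removing the noise.} The change in a normalized backlog since time $T$, minus its accumulated drift, is a martingale whose increments have bounded variance. By Doob's inequality on dyadic blocks, with probability tending to one as $T\to\infty$, all these martingales are at most $t^{2/3}$ in absolute value for all $t\ge T$. We work on this event. From now on $o(t)$ denotes an error of order $t^{2/3}$, which also absorbs the rounding of times.

Two comparison rules hold for any normalized backlog $\xi$ and any interval $[t,t']$. Each follows by summing drifts from the last time at which its condition on $\xi(u)$ fails.
\begin{itemize}
\item Suppose that the drift is at least $a$ whenever $\xi(u)\le bu$, where $0\le b\le a$. Then
\[
\xi(t')\ge\min\{\xi(t)+a(t'-t),\,bt'\}-o(t').
\]
\item Suppose that the drift is at most $-a\le0$ whenever $\xi(u)\ge f(u)$, where $f$ is nondecreasing. Then
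\[
\xi(t')\le\max\{\xi(t)-a(t'-t),\,f(t')\}+o(t').
\]
\end{itemize}
Let $\sigma$ be the first time $t$ at which some $x_i(t)<t/2$. We follow the process only up to $\sigma$, and show at the end that $\sigma=\infty$. All normalized backlogs are at most $t+o(t)$, so the state is regular before $\sigma$. Lemma~\ref{lem:epoch}(a) and the second rule give
\begin{equation}
\label{eq:zupper}
z_i(t)\le11t/K .
\end{equation}

\emph{Phases.} Let $t_0=T$, and let $t_{k+1}$ be the first time after $t_k$ at which gate $k+1$ is not shut. Phase $k$ is $[t_k,t_{k+1})$. Put $\ell_j=\min\{(j-1)\delta,1/(8K)\}$, so that $\ell_1=0$, $\ell_2=\delta$, and $\ell_{m-1}=1/(8K)$. We prove by induction that
\begin{equation}
\label{eq:inv}
z_k(t_k)\le\theta t_k,\qquad z_{k-j}(t_k)\ge\ell_jt_k\quad(1\le j\le m-1),
\end{equation}
that all gates outside $\{k-1,k\}$ are shut throughout phase $k$, and that
\begin{equation}
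\label{eq:length}
\frac{t_k}{16K^2}\le t_{k+1}-t_k\le\frac{24t_k}{K^2}.
\end{equation}
The initial state satisfies \eqref{eq:inv}. Assume \eqref{eq:inv} and write $t=t_k$. Let $\tau$ be the first time after $t$ at which a gate outside $\{k-1,k\}$ is not shut, or $2t$ if that is earlier.

During $[t,t+5\theta t]$, each $z_i$ falls by at most $5K\theta t+o(t)\le\delta t/10$. The gates outside $\{k-1,k\}$ start with $z_i\ge\delta t$, so they stay shut in this interval. Hence $\tau>t+5\theta t$.

Before $\tau$, Lemma~\ref{lem:epoch}(c) applies to $g_k$. The second rule gives $z_k=o(t)$ on $[t+\theta t,\tau)$, so gate $k$ is open there. Lemma~\ref{lem:epoch}(d) and the first rule now give, for $i\notin\{k,k+1\}$ and $u\in[t+\theta t,\tau]$,
\begin{equation}
\label{eq:grow}
z_i(u)\ge\min\Big\{z_i(t+\theta t)+\frac{u-t-\theta t}2,\ \frac u{7K}\Big\}-o(t).
\end{equation}
By \eqref{eq:grow}, the gates outside $\{k-1,k,k+1\}$ stay shut up to and including $\tau$. Also by \eqref{eq:grow}, gate $k-1$ is shut on $[t+5\theta t,\tau]$.

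On $[t+5\theta t,\tau)$, therefore, every gate except $k$ is shut. By Lemma~\ref{lem:epoch}(c), $z_{k+1}$ has drift at most $-K/2$ there. With \eqref{eq:zupper} this gives
\[
\tau-t\le5\theta t+22(1+5\theta)t/K^2+o(t)\le24t/K^2 .
\]
So $\tau<2t$, and $\tau=t_{k+1}$. During the phase, $z_{k+1}$ falls from at least $t/(8K)$ to below $2\theta t$, with drift at least $-K$. This gives the lower bound in \eqref{eq:length}.

It remains to check \eqref{eq:inv} at time $\tau$. The conditions on $z_{k+1}$ and $z_k$ are immediate. For $i=k-j$ with $1\le j\le m-2$, we need $z_i(\tau)\ge\ell_{j+1}\tau$, and we use \eqref{eq:grow} with $u=\tau$. The second term of the minimum, less the error, exceeds $\tau/(8K)$. By \eqref{eq:length}, $(\tau-t)/4\ge2\delta t$. So the first term, less the error, is at least
\[
\ell_jt-\delta t+\frac{\tau-t}2\ \ge\ (\ell_j+\delta)t+\frac{\tau-t}4\ \ge\ (\ell_j+\delta)\tau .
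\]
This completes the induction. If a phase is cut short by $\sigma$, the same argument gives the statement about the gates and the upper bound on its length.

\emph{Conclusion.} Gate $i$ is shut except in the phases $k\equiv i$ and $k\equiv i+1\pmod m$. By \eqref{eq:length}, $t_{k+m}\ge(1+1/m)^mt_k\ge2t_k$. So the phases of one residue class that begin by time $u$ have total length at most $48u/K^2$. Up to time $u\le\sigma$, gate $i$ therefore fails to be shut for at most $96u/K^2$ epochs. By Lemma~\ref{lem:epoch}(b),
\[
x_i(u)\ge u-\frac u9-\frac{96u}K-o(u)>\frac u2 .
\]
Hence $\sigma=\infty$, and the backlog grows linearly with positive probability.

Finally, $\mathbf Q(t)$ is a time-homogeneous Markov chain. It is irreducible, since it empties after enough epochs without arrivals, and any state can arise from the empty state in one epoch. We have shown that it can escape to infinity, so it is transient. Thus $\|\mathbf Q(t)\|_1\to\infty$ almost surely from every initial state.

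\section{Proof of Theorem~\ref{thm:tasks}}
\label{app:tasks}

\begin{lemma}
\label{lem:deficit}
There are $m$ groups and a set of tokens, each labelled with at most one group. A group may take the tokens with its own label, and possibly others. Each group has a list of requests, each of size at most $r$. An invited request takes a number of tokens equal to its size, choosing freely among the remaining tokens that its group may take. Suppose that, for every group with a nonempty list, the number of tokens with its label exceeds the total size of its requests by at least $(m+1)r$. Then some adaptive order fulfils every request.
\end{lemma}
\begin{IEEEproof}
The \emph{deficit} of a group is the number of tokens with its label that have been taken, minus the total size of its fulfilled requests. Always invite a request from an unfinished group of largest deficit. Let $\Phi$ be the sum of the positive parts of the deficits of the unfinished groups. We show by induction that $\Phi\le(m+1)r$.

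While this bound holds, every unfinished group has enough tokens with its own label for all its remaining requests. So the invited request is fulfilled. If its size is $r'$, this first lowers the deficit of its group by $r'$, and then raises the deficits by at most $r'$ in total. If the largest deficit was at least $r$, then $\Phi$ does not increase. Otherwise $\Phi$ was at most $mr$, and it is now at most $(m+1)r$.
\end{IEEEproof}

In each epoch, find a plan whose counts $\mathbf a$ maximize $\sum_jQ_j(t)a_j$ over all feasible vectors.

\emph{Customers choose.} Admit $\min\{Q_j,(a_j-b)^+\}$ jobs of type $j$. For each skill, apply Lemma~\ref{lem:deficit} with the eligibility sets as groups and the admitted tasks as requests. The tokens are the offered hours, and a planned hour is labelled by the eligibility set of its job. If a group has a request of type $j$, then at least $b$ planned jobs of type $j$ were not admitted. They leave at least $b=(|\E|+1)\bar r$ spare tokens with that label. So every admitted job is staffed.

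\emph{Freelancers choose.} Admit $\min\{Q_j,a_j\}$ jobs of type $j$. For each skill, the groups are the categories. The tokens are the hours that the admitted jobs need, each labelled by its planned category. If $P_l$ tokens have label $l$, then category $l$ offers at least $P_l$ hours. As its requests, take a maximal set of its freelancers whose hours total at most $(P_l-(L+1)\bar h)^+$. Their hours total at least $P_l-(L+2)\bar h$. By Lemma~\ref{lem:deficit}, all these hours are filled. At most $L(L+2)\bar h$ needed hours of each skill stay uncovered, so at most $\bar dL(L+2)\bar h=b$ admitted jobs of each type fail.

In both protocols,
\[
Q_j(t+1)\le(Q_j(t)-a_j)^++A_j(t+1)+b .
\]
Since $\vl+b\one\in\mathring\C$, the argument leading to \eqref{eq:drift} applies with $A_j+b$ in place of the arrivals and with all plans in place of the safe ones. This proves stability.

\end{document}
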